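# The lag order limit for recovering time-varying Granger causality graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying Granger causality graphs are commonly learned by smoothing over time and selecting the lags of each series as a group. We determine how many lags any method can handle. We consider $n$ observations of a Gaussian vector autoregression of order $2\le p\le n$, with polynomially many series, bounded in-degree, identity noise covariance and contractive dynamics. Each coefficient has two bounded derivatives in rescaled time, and no decay across lags is assumed. For $p\le n^{4/5}$, the minimax edge strength for exact recovery is $p^{5/18}n^{-4/9}+p^{5/2}n^{-2}$, up to logarithmic factors. For $p\ge n^{4/5}\log n$, recovery fails even at a small fixed edge strength. In that range, after mixing over coefficient paths, all graphs of bounded in-degree and out-degree generate one common data law, up to total variation $1/n$. The series are mutually independent under that law.

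*Keywords:* Time-varying Granger causality; High order lags; Minimax lower bound; Overspread operator

## 1. Introduction

Directed dependence among economic or biological signals is often summarized by a Granger causality graph [1]. When the system evolves, the usual model is a vector autoregression (VAR) with smoothly varying coefficients. Gao and Yang [2] extended this approach from one lag to $p$ lags by a kernel reweighted group Lasso. Their model assumptions allow $p$ to grow like any power of $n$ below one.

Two questions arise. The first is how weak an edge can be before every method misses it. The second is how large $p$ can be. Estimation theory does not settle either question, because deciding whether a group of coefficients vanishes is normally much easier than estimating it.

In this paper we answer both questions up to logarithmic factors. We assume standard Gaussian noise, polynomially many series, bounded in-degree, contractive dynamics and coefficientwise smoothness of order two. The strength of an edge is the Euclidean norm of its $p$ coefficients. Our contributions are the following.

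- For $p\ge n^{7/10}$, we construct one law that every bounded-degree graph can imitate, with edge strength of order $\min\{1,(p/\log n)^{5/2}n^{-2}\}$. There are no hidden series, the noise variance is known, and the covariance can be arbitrarily well conditioned.
- For $2\le p\le n^{4/5}$, we show that the minimax edge strength is $p^{5/18}n^{-4/9}+p^{5/2}n^{-2}$ up to logarithms. The first term is a nonparametric testing rate. The second takes over at $p=n^{7/10}$.
- We deduce that the model assumptions of [2] cannot guarantee consistency for lag exponents above $4/5$, whatever the estimator or tuning.

Section 2 discusses earlier work. Section 3 gives the model, the algorithm, the theorems and their proofs. Section 4 works out examples, and Section 5 concludes.

## 2. Related work

Song et al. [3] introduced kernel reweighted Lasso estimation of time-varying VAR(1) networks. Bolstad et al. [4] studied the group Lasso for constant coefficients, and [2] combines the two approaches. Ding et al. [5] and Chen et al. [6] gave estimation and selection guarantees for locally stationary VARs. Bodelet et al. [7] allow a growing number of lags, under sparsity of individual coefficients and an $\ell_1$ stability condition. Ding and Zhou [8] treat slowly diverging orders under covariance decay. Testing rates that beat estimation rates go back to Ingster [9], and tests of this kind exist for time-varying VARs [10].

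In communications, a filter is called *overspread* when its memory is longer than the time over which it changes. Such filters cannot be stably identified; see [11]. This does not imply that their presence or their input is hidden. Indeed, the scattering function of a random overspread channel can be estimated [12], and randomly varying coefficients can even help causal identification [13]. Other hardness results concern unrestricted conditional independence [14] or regression with unknown noise variance and design covariance [15].

Our work relates to the closest ideas as follows.

- Unlike [14,15], our impossibility result holds in a linear Gaussian model with known noise variance. Unlike the results in [11], it hides the graph itself.
- The construction uses beta–gamma independence [16] and Williamson's representation of multiply monotone functions [17]. Beta–gamma recursions also appear in stochastic volatility models [18]. Here the volatility must be produced by the autoregressive coefficients alone.
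- The first term of the lower bound follows Ingster's method. The algorithm borrows the removal of bias by products of independent sample covariances from Kong and Valiant [19], and the check against supersets from Misra et al. [20].

## 3. Proposed method and its limits

### 3.1. Time-varying Granger causality graph

We observe $Y(1),\dots,Y(n)\in\mathbb R^d$ from

$$Y(t)=\sum_{k=1}^pA^k(t)Y(t-k)+\epsilon(t),\qquad t\in\mathbb Z,\tag{1}$$

where the $\epsilon(t)$ are independent $\mathcal N(0,I_d)$ and the matrices $A^k(t)=\{a^k_{ij}(t)\}$ are deterministic. Put

$$a_{ij}(t)=(a_{ij}^1(t),\dots,a_{ij}^p(t)),\qquad S_i(t)=\{j:a_{ij}(t)\ne0\}.$$

The graph $G(t)$ has an edge $j\to i$ when $j\in S_i(t)$ and $j\ne i$. Let $\mathcal A$ be the operator $(\mathcal Ay)(t)=\sum_kA^k(t)y(t-k)$ on $\ell^2(\mathbb Z;\mathbb R^d)$.

### 3.2. Structural learning

#### 3.2.1. Problem statement

Fix $L>0$, $0<\rho\le1/2$, $c_1>0$ and an integer $s\ge1$. Throughout, $2\le d\le n^{c_1}$, $2\le p\le n$, and $n$ is sufficiently large. Positive constants $c,C$ depend only on $L,\rho,c_1,s$. Let $\mathcal M(\alpha)$ be the class of models satisfying the following conditions.

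**B1.** Each $a_{ij}^k$ extends to a $C^2$ function on $\mathbb R$, with first derivative bounded by $L/n$ and second derivative bounded by $L/n^2$.

**B2.** $\|\mathcal A\|\le\rho$.

**B3.** $|S_i(t)|\le s$ for all $i$ and $1\le t\le n$.

**B4.** $\|a_{ij}(t)\|\ge\alpha$ whenever $j\in S_i(t)$ and $1\le t\le n$.

Under B2 we take the solution $Y=\sum_{r\ge0}\mathcal A^r\epsilon$. Its covariance operator satisfies

$$(1+\rho)^{-2}I\preceq\Sigma\preceq(1-\rho)^{-2}I.\tag{2}$$

Condition B1 is assumption A2 of [2] in rescaled time $t/n$. Reading A2 in unscaled time enlarges the class, so our lower bounds cover both readings. Condition B4 is their A3. Every weighted average of lag covariance matrices obeys (2), which gives their A4 and A5. Its off-diagonal blocks have norm $O(\rho)$, so their irrepresentability condition A6 holds when $\rho\sqrt s$ is small.

Define

$$\mathcal R(\alpha)=\inf_{\hat G}\sup_{\mathcal M(\alpha)}\mathbb P\big[\hat G(t)\ne G(t)\text{ for some }1\le t\le n\big],\qquad \psi=\frac{p^{5/18}}{n^{4/9}}+\frac{p^{5/2}}{n^2}.$$

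By B1, $a_{ij}(t)$ moves by at most $L\sqrt p/n\le Ln^{-1/3}\psi$ per step. Hence B4 forces $S_i(t)$ to be a constant set $S_i$ on $[1,n]$ whenever $\alpha\ge\psi$. At these strengths the assumptions let the edge weights vary, but not the edge set.

#### 3.2.2. Split gradient method

For a large constant $C_0$, set

$$D=\lceil C_0\log n\rceil,\quad N=\max\{(D+1)p,\lceil(n^7/p)^{1/9}\rceil\},\quad m=8DN,\quad W=\lfloor n/(Dm)\rfloor .$$

Take $D$ groups, each of $W$ windows of length $m$, all disjoint. Cut each window into $8D$ cells of length $N$. For $1\le h\le2D$, its batch $I_h$ is the union of cells $2h$ and $2h+4D$.

Consider a node $i$, a set of series $S$, and a window $(t_0-m/2,t_0+m/2]$. Let $X(t)$ list the $p$ lags of the series in $S$, and put $Z(t)=(1,(t-t_0)/m)^T\otimes X(t)$. Starting from $\hat\beta_0=0$, iterate

$$\hat\beta_h=\hat\beta_{h-1}+\frac1{10N}\sum_{t\in I_h}Z(t)\{Y_i(t)-Z(t)^T\hat\beta_{h-1}\},\qquad h=1,\dots,D.\tag{3}$$

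The first half of $\hat\beta_D$ estimates $(a_{ij}(t_0))_{j\in S}$.

**Algorithm 1.** *Require:* the data, $p$, $s$ and $\alpha$.

1. For each $i$, each $S$ with $|S|\le2s$, and each window, run (3) on $I_1,\dots,I_D$ and separately on $I_{D+1},\dots,I_{2D}$. For $j\in S$, let $T_j$ be the inner product of the two estimates of $a_{ij}(t_0)$.
2. Average $T_j$ within each group. Let $P_i(S)$ contain those $j\in S$ for which a majority of the averages exceed $\alpha^2/2$.
3. Choose $\hat S_i$ of size at most $s$ such that $P_i(\hat S_i\cup S')=\hat S_i$ whenever $|S'|\le s$. Use the empty set if none exists.

*Ensure:* the graph with edges $j\to i$ for $j\in\hat S_i\setminus\{i\}$, at every time.

For fixed $s$, the running time is polynomial.

#### 3.2.3. Main results

Call $(S_1,\dots,S_d)$ an *admissible pattern* if $1\le|S_i|\le s$ for all $i$ and each node belongs to at most $s$ of the sets. Every directed graph with in-degrees and out-degrees at most $s-1$ arises from such a pattern by adding self-loops.

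**Theorem 1.** *Suppose that $p\ge n^{7/10}$ and*

$$\alpha\le c\min\{1,(p/\log n)^{5/2}n^{-2}\}.$$

*There is a law $\mathbb Q$ for the data, under which the $d$ series are independent and identically distributed, with the following property. For every admissible pattern, some prior on the models in $\mathcal M(\alpha)$ having that pattern at all times $1,\dots,n$ gives a data law within total variation $1/n$ of $\mathbb Q$.*

The prior draws the whole coefficient path independently of the noise.

**Theorem 2.** *(a) If $C\psi\log^4n\le\alpha\le\rho$, Algorithm 1 has error probability at most $1/n$, uniformly over $\mathcal M(\alpha)$.*

*(b) If $\alpha\le c\min\{1,\psi(\log n)^{-5/2}\}$, then $\mathcal R(\alpha)\ge1/3$.*

The restriction $\alpha\le\rho$ loses nothing, since B2 excludes stronger edges.

### 3.3. One law for all graphs

Suppose a block of a parent series drives a block of its child through a random rotation. The only visible trace of the edge is then that large parent blocks precede large child blocks. We remove this trace by coupling the gain into the parent with the gains out of it. Lemmas 1–3 construct such gains, and the proof of Theorem 1 realizes them with smooth coefficients.

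Write $\mathrm{Ga}(q)$ for the gamma law with shape $q$ and unit scale. A standard complex Gaussian vector in $\mathbb C^K$ has squared norm $\mathrm{Ga}(K)$ and an independent uniform direction. Splitting a gamma variable by independent beta or Dirichlet weights of the same total shape gives independent gamma variables [16].

**Lemma 1.** *Let $\zeta\sim\mathrm{Beta}(q,b)$ with integers $q,b\ge1$, and let $0<\tau<1$. There is a variable $V\in(0,1]$, independent of $\zeta$, such that $V\zeta$ has the law of $(\zeta-\tau)/(1-\tau)$ given $\zeta>\tau$.*

**Proof.** With $\delta=\tau/(1-\tau)$, the target density is proportional to $u^{q-1}h(u)$, where

$$h(u)=(1+\delta/u)^{q-1}(1-u)^{b-1}.$$

The derivatives of both factors alternate in sign on $(0,1]$, so $(-1)^bh^{(b)}\ge0$. Taylor's formula at 1 gives

$$h(u)=(1+\delta)^{q-1}(1-u)^{b-1}+\int_u^1\frac{(v-u)^{b-1}}{(b-1)!}(-1)^bh^{(b)}(v)\,dv.$$

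The function $u^{q-1}(v-u)_+^{b-1}$ is a multiple of the density of $v\zeta$. The target is therefore a nonnegative mixture of these densities, and its weights have total mass one by Tonelli's theorem. □

**Lemma 2.** *There is a constant $\theta_0>0$ with the following property. For each integer $q\ge1$ and $K=2sq$, there are a law $\mu$ on $\mathbb C^K$ and a random vector*

$$(w,\eta_1,\dots,\eta_s)\in[\theta_0,\rho^2/s]\times[\theta_0,1]^s$$

*for which the following holds. Independently of this vector and of each other, take $\Lambda\sim\mathrm{Ga}(q)$, a uniform unit vector $\omega\in\mathbb C^K$, and a standard complex Gaussian $z\in\mathbb C^K$. Put $x=\sqrt{w\Lambda}\,\omega+z$. Then the law of*

$$(x,\eta_1\|x\|^2,\dots,\eta_s\|x\|^2)$$

*is within total variation $Ce^{-cq}$ of $\mu\otimes\mathrm{Ga}(q)^{\otimes s}$.*

**Proof.** Set

$$\delta=\frac{\rho^2}{8s^2},\quad v_0^*=1-\delta,\quad v_1^*=1+4s\delta,\quad \eta^*=\frac{s}{v_1^*+(2s-1)v_0^*}<\frac12 .$$

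For $j=0,1$, let $y_j=1/v_j^*-\eta^*>0$ and $v_j=v_j(\eta)=1/(\eta+y_j)$. Draw $\eta>0$ with density proportional to $\eta^{sq-1}v_1^qv_0^{K-q}$. Obtain $\eta_1,\dots,\eta_s$ by splitting $\eta$ with independent $\mathrm{Dirichlet}(q,\dots,q)$ weights.

*Step 1: an exact identity.* Take an independent $\zeta\sim\mathrm{Beta}(q,K-q)$ and an independent standard complex Gaussian $z'$. Define

$$\tilde x=\{v_1\zeta+v_0(1-\zeta)\}^{1/2}z',$$

and let $\mu$ be its law. Given $\eta$, the variable $\|\tilde x\|^2$ is a sum of independent gammas with shapes $q,K-q$ and rates $\eta+y_1,\eta+y_0$. Its density at $\ell$ is therefore

$$v_1^{-q}v_0^{-(K-q)}e^{-\eta\ell}\varphi(\ell),$$

where $\varphi$ does not depend on $\eta$. The joint density of $(\eta,\|\tilde x\|^2)$ is then proportional to $\eta^{sq-1}e^{-\eta\ell}\varphi(\ell)$.

It follows that $\eta\|\tilde x\|^2$ is $\mathrm{Ga}(sq)$ and independent of $\tilde x$. After the Dirichlet split, $(\tilde x,\eta_1\|\tilde x\|^2,\dots,\eta_s\|\tilde x\|^2)$ has exactly the required product law.

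*Step 2: realization with unit noise.* Let $\tau=(1-v_0)/(v_1-v_0)$. At $\eta^*$ we have $\tau=1/(4s+1)$ and $v_1-1=\rho^2/(2s)$. Fix a compact interval $J\subset(0,1)$ around $\eta^*$ on which

$$0<\tau\le\frac1{4s},\qquad \frac{\rho^2}{4s}\le v_1-1\le\frac{\rho^2}s .$$

The density of $\log\eta$ is proportional to $e^{q\Psi}$, where

$$\Psi(u)=su-\log(e^u+y_1)-(2s-1)\log(e^u+y_0).$$

This function is strictly concave, does not depend on $q$, and has its maximum at $\log\eta^*$. Hence $\mathbb P(\eta\notin J)\le Ce^{-cq}$.

For $\eta\in J$, take $V$ from Lemma 1 with this $\tau$ and $b=K-q$, and set $w=(v_1-1)V$. The vector $\sqrt\Lambda\,\omega$ has the law of $\sqrt\zeta\,z'$. So, given $w$, the vector $x$ has the law of $\sqrt{1+w\zeta}\,z'$. On the other hand,

$$v_1\zeta+v_0(1-\zeta)=1+(v_1-1)\frac{\zeta-\tau}{1-\tau}.$$

Given $\eta\in J$ and the Dirichlet weights, the laws of $x$ and $\tilde x$ therefore differ by at most $\mathbb P(\zeta\le\tau)$. Also,

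$$\mathbb P\Big(V\le\frac1{8s}\,\Big|\,\eta\Big)\le\mathbb P\Big(V\zeta\le\frac1{8s}\,\Big|\,\eta\Big)\le\mathbb P\Big(\zeta\le\frac3{8s}\Big).$$

Since $\mathbb E\zeta=1/(2s)$, Chernoff bounds for gamma variables make both probabilities at most $Ce^{-cq}$. The same bound applies to the event that some Dirichlet weight is below $1/(2s)$.

Outside these exceptional events, $(w,\eta_1,\dots,\eta_s)$ lies in the stated range for a suitable $\theta_0$. On them, replace it by a fixed vector in that range. □

Lemma 2 turns one gamma input into $s$ fresh gamma outputs that are nearly independent of the observed block. The outputs can therefore be routed along any pattern.

Let $\pi$ be an at most $s$-to-one map of $\{1,\dots,d\}$ into itself. Choose labels $\iota(i)\le s$ so that $i\mapsto(\pi(i),\iota(i))$ is injective. For each $(i,r)$, independently draw a copy $(w^{i,r},\eta_1^{i,r},\dots,\eta_s^{i,r})$ of the vector in Lemma 2, a Haar unitary matrix $U_{i,r}$, and a standard complex Gaussian $z_{i,r}$. Starting from $x_{i,-q-1}=z_{i,-q-1}$, define

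$$x_{i,r}=\sqrt{\theta_{i,r}}\,U_{i,r}x_{\pi(i),r-1}+z_{i,r},\qquad \theta_{i,r}=w^{i,r}\eta_{\iota(i)}^{\pi(i),r-1},\qquad -q\le r\le n.\tag{4}$$

Write $x_r=(x_{i,r})_{i\le d}$. Since $\theta_0^2\le\theta_{i,r}\le\rho^2/s$, the linear map applied to $x_{r-1}$ has norm at most $\rho$.

**Lemma 3.** *The law of $(x_{i,r})_{i\le d,\,0\le r\le n}$ is within total variation $Cd(n+q)e^{-cq}$ of that of independent draws from $\mu$.*

**Proof.** Put $\Lambda_{i,r}=\eta_{\iota(i)}^{\pi(i),r-1}\|x_{\pi(i),r-1}\|^2$. Given all variables with index below $r$,

$$x_{i,r}=\sqrt{w^{i,r}\Lambda_{i,r}}\,\omega_{i,r}+z_{i,r},$$

with independent uniform unit vectors $\omega_{i,r}$. The conditional law of $(x_r,\Lambda_{r+1})$ thus depends only on $\Lambda_r$. By Lemma 2, this kernel maps $\nu=\mathrm{Ga}(q)^{\otimes d}$ to within $Cde^{-cq}$ of $\mu^{\otimes d}\otimes\nu$.

Let $x'$ be the chain obtained by replacing $\Lambda_{-q}$ with an independent draw from $\nu$, keeping all other randomness. By induction on $r$, its outputs are within $Cd(n+q)e^{-cq}$ of independent draws from $\mu$.

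Contraction gives $\mathbb E\|x_0-x_0'\|\le C2^{-q}\sqrt{dq}$. Now condition on everything except the noises $z_{i,r}$ with $r\ge0$. Then $x_0$ and $x'_0$ are standard Gaussians up to a shift, and the later transitions of the two chains agree. Their laws on $0\le r\le n$ differ by at most $C\|x_0-x_0'\|$. Taking expectations completes the proof. □

**Proof of Theorem 1.** For a large constant $C_1$ and a small constant $c_0$, set

$$q=\lceil C_1\log n\rceil,\quad K=2sq,\quad m=\Big\lfloor\frac p{4K}\Big\rfloor,\quad f=\big\lfloor c_0m\min\{1,m^5/n^4\}\big\rfloor,\quad F=2sf.$$

Since $p\ge n^{7/10}$, we have $m^6/n^4\to\infty$, so $f\ge1$. We may also assume $F\le m/10$.

*Step 1: an orthonormal system.* Let $g(x)=\cos^4(\pi x/2)$ for $|x|\le1$, and $g(x)=0$ otherwise. Then $g\in C^2$ and $\sum_{u\in\mathbb Z}g(x-u)^2\ge1/8$. With $\kappa^2=64/35$, define

$$\phi_{l,u}(t)=\kappa m^{-1/2}g(t/m-u)e^{8\pi\mathrm i lt/m},\qquad 1\le l\le F,\quad u\equiv l\pmod 2 .$$

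These sequences and their conjugates are orthonormal. To see this, note that windows with $|u-u'|\ge2$ have disjoint supports. For any other pair of distinct members, the inner product is a multiple of

$$\sum_tg(t/m-u)g(t/m-u')e^{2\pi\mathrm i\Delta t/m}$$

with an integer $\Delta$ satisfying $4\le|\Delta|\le8F\le m-4$. There are two cases.

- If $u=u'$, the sum runs over $2m$ consecutive points, and the window product is a combination of $e^{\pi\mathrm ijt/m}$ with $|j|\le4$.
- If $|u-u'|=1$, it runs over $m$ points, and the product is $\sin^4(\pi t/m)/16$, a combination of $e^{2\pi\mathrm ijt/m}$ with $|j|\le2$.

In both cases every geometric sum vanishes. The norms equal one because $\cos^8$ has mean $35/128$.

*Step 2: the prior.* For each band $l$ choose $\pi_l(i)\in S_i$, so that every $j\in S_i$ is chosen for at least $f$ odd and $f$ even values of $l$. Each $\pi_l$ is at most $s$-to-one. Draw the gains and unitaries of (4) for $\pi_l$, independently across bands.

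Let $\Phi_{l,r}$ have the $K$ columns $\phi_{l,u}$ with $2Kr\le u<2K(r+1)$. Define the $(i,j)$ block of $\mathcal A$ by

$$\mathcal A_{ij}=2\operatorname{Re}\sum_{l:\pi_l(i)=j}\ \sum_{r=-q}^n\sqrt{\theta_{l,i,r}}\;\Phi_{l,r}U_{l,i,r}\Phi_{l,r-1}^* .\tag{5}$$

Linked windows satisfy $2\le u-u'\le4K-2$, so all lags lie strictly between $0$ and $4Km\le p$. Thus (5) defines a model of the form (1).

*Step 3: the assumptions.* By orthonormality, $\mathcal A$ is a direct sum of the linear maps in (4) and their conjugates. This gives B2. For $j\notin S_i$ the block $\mathcal A_{ij}$ vanishes, which gives B3.

For $j\in S_i$ and $1\le t\le n$, let $\delta_t$ be the unit sequence at $t$. Unitarity gives

$$\|a_{ij}(t)\|^2=2\sum_{l:\pi_l(i)=j}\sum_r\theta_{l,i,r}\|\Phi_{l,r}^*\delta_t\|^2\ge\frac{\theta_0^2f}{4m}\ge c\min\{1,m^5/n^4\}.$$

This is B4.

In $a_{ij}^k(t)=\mathcal A_{ij}(t,t-k)$, the oscillating factors combine into a factor free of $t$:

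$$a_{ij}^k(t)=\sum_{u,u'}\xi_{ijkuu'}\,g\Big(\frac tm-u\Big)g\Big(\frac{t-k}m-u'\Big),\tag{6}$$

$$\xi_{ijkuu'}=\frac{2\kappa^2}m\sum_l\sqrt{\theta_{l,i,r}}\operatorname{Re}\big\{U_{l,i,r}(u,u')e^{8\pi\mathrm ilk/m}\big\}.$$

Here $u$ lies in block $r$, $u'$ lies in block $r-1$, and the last sum is over $l\equiv u\equiv u'\pmod2$ with $\pi_l(i)=j$.

Given the gains, the real parts in this sum are independent. Each is distributed as a coordinate of a uniform unit vector in $\mathbb R^{2K}$, so it is sub-Gaussian with variance proxy $1/(2K)$. Hence

$$\mathbb P\big(|\xi_{ijkuu'}|>4\sqrt F/m\big)\le2e^{-K}.$$

There are at most $4d^2p(n+q+1)K^2$ amplitudes. For large $C_1$, all are at most $4\sqrt F/m$ in absolute value on an event $\mathcal E$ of probability at least $1-1/(2n)$.

At most four terms of (6) are nonzero at any real $t$. On $\mathcal E$, the first two derivatives are therefore bounded by $C\sqrt F/m^2$ and $C\sqrt F/m^3$. Since $\sqrt F\le\sqrt{2sc_0}\,m^3/n^2$, condition B1 holds for small $c_0$.

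*Step 4: the data law.* By Step 1, the vectors $z_{l,i,r}=\Phi_{l,r}^*\epsilon_i$ are independent standard complex Gaussians. They are independent of

$$\epsilon_i^\perp=\epsilon_i-2\operatorname{Re}\sum_{l,r}\Phi_{l,r}z_{l,i,r}.$$

The vectors $x_{l,i,r}=\Phi_{l,r}^*Y_i$ follow (4), independently across bands. For $1\le t\le n$,

$$Y_i(t)=\epsilon_i^\perp(t)+2\operatorname{Re}\sum_l\sum_{r=0}^n(\Phi_{l,r}x_{l,i,r})(t).$$

Define $\mathbb Q$ by substituting independent draws from $\mu$ for the $x_{l,i,r}$. This law does not depend on the pattern, and it makes the series independent and identically distributed.

By Lemma 3, the distance to $\mathbb Q$ is at most $CFd(n+q)e^{-cq}$, which is below $1/(2n)$ for large $C_1$. Conditioning the prior on $\mathcal E$ adds at most $1/(2n)$. □

### 3.4. The minimax rate

**Proof of Theorem 2(b).** If $p\ge n^{7/10}$, then $\psi\le2p^{5/2}n^{-2}$. Apply Theorem 1 to the pattern $S_i=\{i\}$ and to a directed cycle. The graphs differ and the two mixtures are within $2/n$, so $\mathcal R(\alpha)\ge1/2-1/n$.

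Now let $p<n^{7/10}$, so that $\psi\le2p^{5/18}n^{-4/9}$. Put $m=\lceil(n^7/p)^{1/9}\rceil\ge p$ and $\sigma=c_0p^{5/18}n^{-4/9}$, with $c_0$ small. Compare $\mathcal A=0$ with the random model whose only nonzero coefficients are

$$a_{12}^k(t)=\frac\sigma{\sqrt p}\sum_{\substack{0\le u\le n/m+1\\u\equiv k\ (\mathrm{mod}\ 2)}}\xi_{k,u}\,g(t/m-u),$$

where the $\xi_{k,u}$ are independent uniform signs. Condition B1 holds because $\sigma p^{-1/2}m^{-2}\le c_0n^{-2}$. Since $p\ge2$, we also have $\|a_{12}(t)\|^2\ge\sigma^2/24$ on $[1,n]$.

For B2 we use the matrix Rademacher inequality [21]. If $d_1\times d_2$ matrices $H_a$ satisfy $\|\sum H_aH_a^T\|\le\sigma^2$ and $\|\sum H_a^TH_a\|\le\sigma^2$, then

$$\mathbb P\Big(\Big\|\sum_a\xi_aH_a\Big\|\ge\rho\Big)\le(d_1+d_2)e^{-\rho^2/(2\sigma^2)}.$$

Here the $H_a$ are weighted shifts on $O(n)$ time points, and both sums are diagonal with entries at most $\sigma^2$. Since $\sigma\le n^{-1/4}$, conditioning on B2 changes the mixture by $o(1)$.

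Reveal the whole series $Y_2=\epsilon_2$. Let $M$ be the Gram matrix of the vectors

$$\big(\sigma p^{-1/2}g(t/m-u)Y_2(t-k)\big)_{1\le t\le n},$$

indexed by $(k,u)$. If $\|M\|_F^2\le1/2$, the conditional chi-square divergence satisfies

$$1+\chi^2=\mathbb Ee^{\xi^TM\xi'}\le\det(I-M^2)^{-1/2}\le e^{\|M\|_F^2}.$$

Here $\xi'$ is an independent copy of $\xi$, and the first inequality replaces signs by Gaussians.

The $O(np/m)$ diagonal entries of $M$ have second moment $O(\sigma^4m^2/p^2)$. The $O(np^2/m)$ other nonzero entries have $k\ne k'$. They are sums of uncorrelated centred terms, so their second moment is $O(\sigma^4m/p^2)$. Therefore

$$\mathbb E\|M\|_F^2\le C\sigma^4nm/p\le Cc_0^4.$$

By Markov's inequality, the total variation distance is at most $1/3$ for small $c_0$. Hence $\mathcal R(\sigma/5)\ge1/3$, which implies the claim. □

**Proof of Theorem 2(a).** We use the notation of Section 3.2.2. The hypothesis gives $p\le n^{4/5}$, so $W\ge n/(2Dm)\ge1$.

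*Step 1: decoupling.* The algorithm uses only the even cells, each extended backwards by $p$ points. These segments are more than $Dp$ apart.

In the expansion $\Sigma=\sum_{r,r'}\mathcal A^r(\mathcal A^T)^{r'}$, only terms with $\max(r,r')>D$ link different segments. The corresponding entries of $\Sigma$ are thus $O(2^{-D})$. By (2) and Pinsker's inequality, replacing the segments by independent ones with the same marginals costs at most $Cnd2^{-D}\le1/(2n)$ in total variation. We work under this product law.

*Step 2: one run.* Fix $i$, a window, and $S\supseteq S_i$ with $|S|\le2s$. Taylor's formula gives

$$Y_i(t)=Z(t)^T\beta+r(t)^TX(t)+\epsilon_i(t),\qquad\|r(t)\|\le b:=L\sqrt{sp}\,m^2/n^2.$$

The first half of $\beta$ is $(a_{ij}(t_0))_{j\in S}$, and $\|\beta\|\le C\sqrt n$. The error $e_h=\hat\beta_h-\beta$ obeys

$$e_h=(I-\hat\Gamma_h/5)e_{h-1}+\xi_h/5,$$

where

$$\hat\Gamma_h=\frac1{2N}\sum_{t\in I_h}Z(t)Z(t)^T,\qquad \xi_h=\frac1{2N}\sum_{t\in I_h}Z(t)\{\epsilon_i(t)+r(t)^TX(t)\}.$$

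The pair $(\hat\Gamma_h,\xi_h)$ is independent of $e_{h-1}$.

The times in a batch come in pairs $m/2$ apart. Together with (2), this gives $I/45\preceq\Gamma_h:=\mathbb E\hat\Gamma_h\preceq5I$. Thus $\|I-\Gamma_h/5\|\le1-\lambda$ with $\lambda=1/225$. Since $\|\mathbb E\xi_h\|\le Cb$, for large $C_0$ we obtain

$$\|\mathbb Ee_D\|\le Cb.\tag{7}$$

For any coordinate $Z_a$ and deterministic vectors $u(t)$ of norm at most one,

$$\operatorname{Var}\Big[\frac1{2N}\sum_{t\in I_h}Z_a(t)\,u(t)^TX(t)\Big]\le\frac CN.\tag{8}$$

Indeed, this is a Gaussian quadratic form whose matrix $H$ has at most $2N$ nonzero rows, each of norm at most $1/(2N)$. Its variance is at most $2\|\Sigma\|^2\|H\|_F^2$.

Put $\Delta_h=\hat\Gamma_h-\Gamma_h$. Summing (8) over coordinates gives $\|\mathbb E\Delta_h^2\|\le Cp/N$. For symmetric $M$ and $M'$, Cauchy–Schwarz gives

$$\mathbb E\operatorname{tr}(M'\Delta_hM\Delta_h)\le\|\mathbb E\Delta_h^2\|\,\|M\|_F\|M'\|_F.$$

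Hence $\|\mathbb E\Delta_hM\Delta_h\|_F\le C(p/N)\|M\|_F$.

The innovation part of $\xi_h$ has second moment matrix $\Gamma_h/(2N)$. By (8), the remainder part has mean squared norm at most $Cb^2(1+p/N)$. So $\|\mathbb E\xi_h\xi_h^T\|_F\le C(\sqrt p/N+b^2)$.

Let $M_h=\mathbb Ee_he_h^T$. We use $(x+y)(x+y)^T\preceq(1+\lambda/2)xx^T+(1+2/\lambda)yy^T$ and the monotonicity of $\|\cdot\|_F$ on positive semidefinite matrices. These give

$$\|M_h\|_F\le(1+\lambda/2)\{(1-\lambda)^2+Cp/N\}\|M_{h-1}\|_F+C(\sqrt p/N+b^2).$$

Since $p/N\le1/D$, the multiplier is at most $1-\lambda$ for large $n$. Therefore

$$\|M_D\|_F\le v:=C(\sqrt p/N+b^2).\tag{9}$$

*Step 3: the tests.* The choice of $N$ gives $b\le C\psi\log^4n$ and $p/(N^2W)\le C\psi^4\log^2n$. Fix a small $\varepsilon>0$. If the constant in the theorem is large enough, the bias in (7) is at most $\varepsilon\alpha$, and $v\le\varepsilon\alpha^2\sqrt W$.

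For independent vectors with means $u,u'$ and covariances $V,V'$, the inner product has mean $u^Tu'$ and variance $u^TV'u+u'^TVu'+\operatorname{tr}(VV')$.

Let $\bar T_j$ and $A$ be the averages of $T_j$ and $\|a_{ij}(t_0)\|^2$ over one group, and put $A_+=\max(A,\alpha^2)$. By (7) and (9),

$$|\mathbb E\bar T_j-A|\le3\varepsilon A_+,\qquad\operatorname{Var}\bar T_j\le\frac{CA_+v+v^2}W\le C\varepsilon A_+^2 .$$

We have $A=0$ if $j\notin S_i$, and $A\ge\alpha^2$ otherwise. By Chebyshev's inequality, each group votes correctly with probability at least $3/4$. The majority errs with probability at most $e^{-D/8}$.

For large $C_0$, a union bound shows that, with probability at least $1-1/(2n)$, we have $P_i(S)=S_i$ for all $i$ and all $S\supseteq S_i$ of size at most $2s$. On this event $S_i$ passes step 3 of the algorithm. Any set that passes equals $S_i$, as the choice $S'=S_i$ shows. □

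The two theorems locate the largest usable lag order.

**Proposition 1.** *For every sufficiently small fixed $\alpha>0$, we have $\mathcal R(\alpha)\to0$ if $p=o(n^{4/5}(\log n)^{-8/5})$, and $\mathcal R(\alpha)\ge1/3$ if $p\ge n^{4/5}\log n$.*

**Proof.** In the first case $\psi\log^4n\to0$. In the second, $\psi(\log n)^{-5/2}\ge1$. Apply Theorem 2. □

## 4. Examples

Table 1 summarizes the rates. The two cases that follow are consequences of Theorem 1. In both, $p\ge n^{4/5}\log n$ and $\alpha$ is a sufficiently small constant.

**Table 1.** Minimax edge strength under B1–B4 for $p\asymp n^\gamma$, $p\ge2$, up to logarithms.

| Lag exponent | Edge strength | Obstruction |
|---|---|---|
| $0\le\gamma\le7/10$ | $n^{-(8-5\gamma)/18}$ | An edge is lost in the noise |
| $7/10\le\gamma\le4/5$ | $n^{-(4-5\gamma)/2}$ | Different graphs imitate one another |
| $4/5<\gamma\le1$ | Failure at a fixed strength | Different graphs imitate one another |

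### 4.1. Case 1: Two series

Take $d=2$ and $s=1$. In one pattern, each series depends only on its own past. In the other, each depends only on the past of the other series. By Theorem 1, the two worst-case error probabilities of any test between these patterns sum to at least $1-2/n$.

The presence of dynamics is nevertheless easy to detect. By (2), $\mathbb EY_i(t)^2\ge1+4\alpha^2/9$, while the sample second moment has variance $O(1/n)$. The data show that each series has a parent, but not which series it is.

### 4.2. Case 2: The F1 score

The experiments in [2] use the score $F1=2|\hat E\cap E|/(|\hat E|+|E|)$, where $E$ and $\hat E$ are the true and estimated edge sets. Draw $E$ as a uniformly random directed cycle through all $d$ nodes, and then apply the prior of Theorem 1.

Up to total variation $1/n$, the data are independent of $E$. Each ordered pair of distinct nodes lies in $E$ with probability $1/(d-1)$. So for every estimator there is a model in $\mathcal M(\alpha)$ on which the time-averaged score satisfies

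$$\mathbb E\,F1\le\frac2{d-1}+\frac1n .$$

Thus even partial recovery fails as $d$ grows.

## 5. Conclusion and future work

Under B1–B4, with standard Gaussian noise and polynomially many series, we have determined the minimax edge strength up to logarithmic factors. The nonparametric testing rate holds up to $p=n^{7/10}$. Beyond that point the obstruction is imitation between graphs, which rules out recovery at a small fixed strength once $p\ge n^{4/5}\log n$.

Three questions remain. The logarithmic factors are not matched. The in-degree is fixed, and the optimal dependence on a growing $s$ is not determined. Finally, our examples spread each edge over many lags, as the group formulation of [2] permits. The lower bound does not cover classes with summable or sparse lag coefficients, and it would be useful to know the weakest decay condition that removes the second term of the rate.
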